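# Finding a 2-path partition in a graph that has a triangle partition

Claude

*Autonomous unpublished manuscript*

**Keywords:** Graph partitioning, Graph factor, Promise problems, Submodular functions, Hardness of approximation

## Abstract

It is NP-complete to decide whether the vertices of a graph can be partitioned into paths of length 2 (*2-paths*), and also whether they can be partitioned into triangles. We show that the gap between these two problems is tractable: a deterministic polynomial time algorithm finds a partition into 2-paths in every graph that has a partition into triangles. More generally, it partitions any graph into paths on at most three vertices, using no more parts than an optimal partition into cliques on at most three vertices. The same argument gives a Tutte-type sufficient condition for the existence of a partition into 2-paths.

We also prove that triangles have no such algorithm. For every fixed multiple $h$ of 3, a partition into triangles cannot be found in polynomial time in graphs that have a partition into cliques of size $h$, unless NP = ZPP. The triangle can be replaced here by any fixed 2-connected graph whose order divides $h$.

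## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ vertices. For a fixed graph $F$, an *$F$-factor* of $G$ is a set of vertex disjoint copies of $F$ that covers $V$. The copies need not be induced. We are mainly concerned with *2-path factors*, where $F$ is the path on three vertices, and with *triangle factors*.

Bar-Noy, Peleg, Rabanca and Vigan [3] study the corresponding weighted problems, Maximum Weight 2-Path Partition (M2PP) and Maximum Weight Triangle Partition (MTP). These ask for a heaviest factor of an edge-weighted complete graph. For weights in $\{0,1\}$, they use an algorithm for M2PP to approximate MTP.

This raises a basic question about the two problems. A triangle contains a 2-path, so a graph with a triangle factor has a 2-path factor. Can one be found efficiently when the triangle factor is not given? We show that it can. We also show that no analogous promise helps when the factor sought consists of triangles.

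We write $\pi(G)$ for the least number of paths on at most three vertices that partition $V$, and $\theta(G)$ for the least number of cliques on at most three vertices that partition $V$. Thus $n/3\le\pi(G)\le\theta(G)$. The equalities $\pi(G)=n/3$ and $\theta(G)=n/3$ express the existence of a 2-path factor and of a triangle factor, respectively.

### 1.1. Related work

Both factor problems are NP-complete [12], so $\pi$ and $\theta$ are NP-hard to compute. Kirkpatrick and Hell [15] prove that the $F$-factor problem is NP-complete whenever $F$ has a component with at least three vertices. We know of no earlier work on the version in which a factor of a larger or denser graph is promised. Similar questions are well studied for constraint satisfaction. For example, a not-all-equal assignment can be found efficiently when a 1-in-3 assignment is promised (see Brakensiek and Guruswami [6]).

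For M2PP, Bar-Noy et al. [3] give approximation ratios of $7/12$ for general weights and $3/4$ for weights in $\{0,1\}$. Zhao and Xiao [22] correct the analysis of the first ratio and improve it to $10/17$. The weighted 3-Set Packing algorithm of Wang, Yu and Yu [21] gives $2/3-\epsilon$ for both M2PP and MTP, and Cygan [7] gives $3/4-\epsilon$ for unweighted 3-Set Packing. On a graph with a triangle factor, all these guarantees allow a constant fraction of the vertices to remain outside the 2-paths found.

On the structural side, Kaneko [14] characterizes the graphs that can be partitioned into paths on *at least* three vertices, and Bazgan et al. [5] show that 1-tough graphs have such partitions. Egawa and Furuya [10] give a Tutte-type sufficient condition for a partition into paths on two or five vertices. Bauer, Broersma and Veldman [4] construct 2-tough graphs with no Hamiltonian path, so the last statement of Theorem 2 below cannot be obtained by cutting up such a path.

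### 1.2. Contribution

We present our algorithm in Section 3, and in Section 4 we derive the following two theorems from it.

**Theorem 1.** *There is a deterministic polynomial time algorithm that partitions the vertices of any graph $G$ into at most $\theta(G)$ paths on at most three vertices. In particular, it finds a 2-path factor whenever $G$ has a triangle factor.*

Let $c_i(G)$ denote the number of components of $G$ whose order is congruent to $i$ modulo 3.

**Theorem 2.** *Every graph $G$ satisfies*
$$\pi(G)\le \max_{S\subseteq V}\ \frac{n+2c_1(G-S)+c_2(G-S)-|S|}{3}.$$
*In particular, $G$ has a 2-path factor if $2c_1(G-S)+c_2(G-S)\le |S|$ for all $S\subseteq V$. Every 2-tough graph whose order is divisible by 3 has a 2-path factor.*

Theorem 1 also gives a $(1-3\epsilon)$-approximation for M2PP on those $\{0,1\}$-weighted instances whose MTP optimum is at least $(1-\epsilon)n$ (Corollary 1). In Section 5 we prove the following hardness result.

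**Theorem 3.** *Fix $r\ge3$ and a positive multiple $h$ of $r$. Unless* NP = ZPP, *no polynomial time algorithm distinguishes graphs that have a $K_h$-factor from graphs that cannot be partitioned into 2-connected subgraphs on $r$ vertices.*

Hence, under this assumption, for a fixed 2-connected graph $F$ it is hard to find an $F$-factor even when an $F'$-factor is promised, where $F'$ is any fixed graph with an $F$-factor.

## 2. Preliminaries

Two disjoint vertex sets are *adjacent* if an edge joins them. We identify a vertex with its singleton, and a vertex set with the subgraph it induces.

### 2.1. Gauges

A *gauge* of $G$ is a function $\mu:2^V\to\mathbb R$ with the following properties.

- **(G1)** $\mu(X)\le\mu(Y)$ if $X\subseteq Y$.
- **(G2)** $\mu(X\cup Y)\ge\mu(X)+\mu(Y)$ if $X$ and $Y$ are disjoint and not adjacent.
- **(G3)** $\mu(X)\ge\lceil |X|/3\rceil$.

We use two known algorithmic results. First, a submodular function can be minimized in polynomial time, and a linear function can be optimized in polynomial time over a rational polytope with a polynomial time separation procedure [13]. Second, for every fixed prime power $m$, an integer-valued submodular function can be minimized in polynomial time over the sets whose cardinality has a given residue modulo $m$ (Nägele, Sudakov and Zenklusen [18, Theorem 1.1]).

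**Lemma 1.** *One can construct in polynomial time a submodular gauge $\mu$ with $\mu(V)\le\theta(G)$ whose values are computable in polynomial time.*

**Proof.** Take a variable $x_C\in[0,1]$ for each nonempty clique $C$ with $|C|\le3$, and let
$$\mu_x(X)=\sum_{C\cap X\ne\emptyset}x_C .$$
This function is monotone and submodular. It satisfies (G2) because no clique meets two disjoint non-adjacent sets.

Minimize $\mu_x(V)$ subject to the linear constraints (G3). An optimal partition into cliques on at most three vertices is a feasible solution of value $\theta(G)$. To separate the constraints, it suffices to minimize the submodular function $\mu_x(X)-|X|/3$, scaled to integer values, over each of the three residues of $|X|$ modulo 3. Hence the program can be solved in polynomial time. ∎

### 2.2. Blossoms

The following notion plays the role of Edmonds' blossoms [9]. A nonempty set $B\subseteq V$ is a *blossom* if, for all $x,y\in B$, possibly equal, attaching one new pendant vertex to $x$ and another to $y$ turns $B$ into a graph with a 2-path factor.

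Single vertices are blossoms, and every blossom has size $1 \bmod 3$. If $x=y$, the two pendant vertices must form a 2-path with $x$. Hence $B\setminus\{x\}$ has a 2-path factor for every $x\in B$.

A *chain* is a sequence of pairwise disjoint blossoms in which consecutive members are adjacent.

**Lemma 2.** *The union of a chain of $m$ blossoms can be partitioned into 2-paths and at most one path on fewer than three vertices. If $3\mid m$, it has a 2-path factor.*

**Proof.** Consider a chain $B_1,B_2,B_3$, and choose $x_1\in B_1$ and $x_3\in B_3$ adjacent to $B_2$. Each of $B_1\setminus\{x_1\}$, $B_3\setminus\{x_3\}$ and $B_2\cup\{x_1,x_3\}$ has a 2-path factor.

In general, split the chain into consecutive triples. If one blossom is left over, take any of its vertices as the short path. If two are left over, take an edge between them. What remains of these blossoms has a 2-path factor. ∎

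**Lemma 3.** *If $B_0,\dots,B_{3q}$ is a chain, $q\ge1$, and $B_{3q}$ is adjacent to $B_0$, then $B_0\cup\dots\cup B_{3q}$ is a blossom.*

**Proof.** Attach pendant vertices $p$ to $B_i$ and $p'$ to $B_j$. By Lemma 2 it suffices to divide $p,p',B_0,\dots,B_{3q}$ into chains whose lengths are divisible by 3. If $i=j$, take $(p,B_i,p')$ and the chain formed by the other $3q$ blossoms.

Otherwise, deleting $B_i$ and $B_j$ from the cyclic sequence leaves two arcs, whose lengths modulo 3 are $1,1$ or $0,2$. In the first case, extend $(p,B_i)$ by the next blossom of one arc and $(p',B_j)$ by the next blossom of the other. In the second case, extend them by the two ends of the arc of length $2\bmod 3$. In both cases the remaining arcs have lengths divisible by 3. ∎

## 3. The algorithm

This section proves the following statement.

**Proposition 1.** *Every gauge $\mu$ satisfies $\pi(G)\le\mu(V)$. If $\mu$ is submodular and computable in polynomial time, then a partition into at most $\mu(V)$ paths on at most three vertices can be found in polynomial time.*

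Let $\mathcal P$ be a partition of $V$ into paths on at most three vertices, and suppose that $|\mathcal P|>\mu(V)$. A part is *full* if it has three vertices, and *short* otherwise. By (G3) there is a short part. We describe a search that produces a partition with fewer short parts. Starting from singletons, at most $n$ such searches are needed.

The partition $\mathcal P$ stays fixed until the last step of the search. The search grows trees of blossoms from the short parts. When a tree reaches an end of a full part, it absorbs that part. When only middle vertices can be reached, the search starts a new tree on a new level. The gauge tells us where to start this tree so that it does not get stuck.

For $Z\subseteq V$, call a set $W$ *$Z$-eligible* if it is a union of full parts, $W\cap Z\ne\emptyset$, and
$$\mu(W\setminus Z)<|W|/3+1 .$$

### 3.1. The search structure

A *blossom forest* is a forest whose nodes are blossoms. Each of its edges $BB'$ is represented by a *link*, which is an edge $pq$ of $G$ with $p$ adjacent to $B$ and $q$ adjacent to $B'$. All nodes and links are pairwise vertex disjoint. Adjacency of nodes always refers to $G$.

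The search keeps levels $0,\dots,\ell$. Level $i$ has a set of *explored* parts, a blossom forest $F_i$ and a region $W_i\subseteq V$. In every explored part one end is designated as the *tip*, and the remaining vertices form the *stem*. Let $Z_i$ be the set of vertices that have a neighbor in a node of $F_0,\dots,F_{i-1}$. Thus $Z_0=\emptyset$. We maintain three invariants.

- **(I1)** Each part of level $i$ belongs to one tree of $F_i$, and each tree has exactly one *root part*. The root parts of level 0 are all the short parts. For $i\ge1$ the forest $F_i$ is a single tree. Its root part is a full part $a_iz_ic_i$ with tip $c_i$, whose middle vertex $z_i$ is adjacent to a node of $F_{i-1}$.
- **(I2)** The nodes and links of a tree cover exactly the vertices of its parts, except for the stem of its root part. Every link is the stem of a full part.
- **(I3)** $W_0=V$, and the parts of level $i$ lie in $W_i$. For $i\ge1$, the region $W_i$ is an inclusion-minimal $Z_i$-eligible set. It lies in $W_{i-1}$ and avoids the parts of level $i-1$. Every vertex of $W_i\cap Z_i$ is the middle vertex of its part.

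Initially $\ell=0$, the explored parts are the short parts, and each tree consists of one tip.

Let $R$ be the set obtained from $W_\ell$ by deleting the parts of level $\ell$. It is a union of unexplored full parts. The search repeatedly performs the first applicable step of the following list.

1. **Shrink.** If two nodes of the same tree of $F_\ell$ are adjacent, replace the nodes and links on the tree path between them by their union. This union is a blossom by Lemma 3.
2. **Augment.** If nodes of two different trees of $F_\ell$ are adjacent, then $\ell=0$. Apply Lemma 4 and stop.
3. **Merge.** If $\ell\ge1$ and $a_\ell$ is adjacent to a node of $F_\ell$, use $z_\ell a_\ell$ as a link that joins $F_\ell$ to a tree of $F_{\ell-1}$. That tree keeps its root part and receives all parts of level $\ell$. Decrease $\ell$ by one.
4. **Grow.** If a part $abc$ in $R$ has an end $a$ adjacent to a node $B$ of $F_\ell$, explore it with tip $c$. Join the new node $\{c\}$ to $B$ by the link $ab$.
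5. **Descend.** Choose a minimal $Z_{\ell+1}$-eligible set $W_{\ell+1}\subseteq R$ and, inside it, a part whose middle vertex is adjacent to a node of $F_\ell$. Start level $\ell+1$ with this root part, taking either end as its tip and as the only node. Increase $\ell$ by one.

A forest $F_i$ does not change while level $i+1$ exists. Hence $Z_i$ does not change while level $i$ exists, and Steps 1, 3 and 4 preserve the invariants. It remains to justify Steps 2 and 5.

### 3.2. Analysis

**Lemma 4.** *In Step 2 one can construct a partition with fewer short parts than $\mathcal P$.*

**Proof.** Let $B,B'$ be the adjacent nodes, and let $Q,Q'$ be the root parts of their trees. Root each tree at the node containing the tip of its root part. The following sequence is a chain:

- the stem of $Q$, if it is nonempty;
- the nodes and link vertices on the path from the first root to $B$;
- the nodes and link vertices on the path from $B'$ to the second root;
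- the stem of $Q'$, if it is nonempty.

Every other node of the two trees forms a chain of length three with the two vertices of the link to its parent. By (I2), these chains cover exactly the parts of the two trees. Lemma 2 repartitions this set with at most one short part, whereas $\mathcal P$ had two short parts in it. ∎

**Lemma 5.** *If Steps 1–4 do not apply, then Step 5 can be performed and preserves the invariants. Any minimal $Z_{\ell+1}$-eligible subset of $R$ may be chosen.*

**Proof.** Let $B_1,\dots,B_m$ be the nodes of $F_\ell$. They are pairwise non-adjacent. Let $p$ be the number of parts of level $\ell$.

Call a part of level $\ell$ *open* if it is a root part or its stem is a link. In a forest, the number of nodes equals the number of trees plus the number of edges. Hence exactly $m$ parts are open. By (I2), any other part of level $\ell$ has all three of its vertices in nodes. Being connected, it lies in a single node.

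Thus each node is a union of full parts and of tips of open parts. Its size is $1\bmod3$, so it contains at least one such tip. Since there are $m$ nodes and $m$ open parts, it contains exactly one. It follows that
$$\sum_{j=1}^m\lceil |B_j|/3\rceil=p. \tag{1}$$

Next we show that
$$\mu(B_j\setminus Z_\ell)\ge\lceil |B_j|/3\rceil\qquad\text{for every } j. \tag{2}$$
If $B_j$ avoids $Z_\ell$, this is (G3). Otherwise $\ell\ge1$. Let $c\in B_j$ be the tip of an open part. By (I3), $c\notin Z_\ell$. So $B_j\setminus\{c\}$ is a union of full parts that meets $Z_\ell$, and it is a proper subset of $W_\ell$. By the minimality of $W_\ell$ it is not $Z_\ell$-eligible. Therefore $\mu((B_j\setminus\{c\})\setminus Z_\ell)\ge(|B_j|-1)/3+1$, and (2) follows from (G1).

Put $\iota=0$ if $\ell=0$, and $\iota=1$ otherwise. Then
$$\mu(W_\ell\setminus Z_\ell)<p+|R|/3+\iota .$$
For $\ell=0$ this is the assumption $\mu(V)<|\mathcal P|$, and for $\ell\ge1$ it is the eligibility of $W_\ell$. Combining this inequality with (1), (2), (G1) and (G2), we get
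$$\mu(Y)<|R|/3+\iota \tag{3}$$
for every $Y\subseteq W_\ell\setminus Z_{\ell+1}$ that is disjoint from $B_1,\dots,B_m$.

Suppose that $R$ avoids $Z_{\ell+1}$. If $\ell=0$, take $Y=R$. If $\ell\ge1$, take $Y=R\cup\{a_\ell\}$. This choice is allowed because $a_\ell\notin Z_\ell$ by (I3) and Step 3 does not apply. In both cases (3) contradicts (G3). Hence $R$ meets $Z_{\ell+1}$, and (3) with $Y=R\setminus Z_{\ell+1}$ shows that $R$ is $Z_{\ell+1}$-eligible.

Let $W$ be any minimal $Z_{\ell+1}$-eligible subset of $R$. If no vertex of $W$ were adjacent to a node of $F_\ell$, then $W\cap Z_{\ell+1}=W\cap Z_\ell$, and $W$ would be $Z_\ell$-eligible. For $\ell=0$ this is impossible because $Z_0=\emptyset$. For $\ell\ge1$ it contradicts the minimality of $W_\ell$. So some vertex of $W$ is adjacent to a node of $F_\ell$.

Finally, all vertices of $R\cap Z_{\ell+1}$ are middle vertices, by (I3) and because Step 4 does not apply. Thus the required part exists, and the invariants hold at the new level. ∎

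**Proof of Proposition 1.** Steps 4 and 5 each explore a new part. Step 3 removes a level created by Step 5. Step 1 removes at least one link, and links are created only in Steps 3 and 4. Thus the search takes $O(n)$ steps, and by Lemma 5 it can end only in Step 2. By Lemma 4 this proves $\pi(G)\le\mu(V)$.

Now let $\mu$ be submodular. Then $\mu(W\setminus Z)-|W|/3$ is a submodular function of the family of parts forming $W$. To test whether a union $R'$ of full parts contains a $Z$-eligible set, take each part of $R'$ that meets $Z$ and minimize this function over the subfamilies containing it. Starting from $R$, delete parts one at a time as long as an eligible subset remains. The set that is left is a minimal eligible set.

For each blossom we store the cyclic chain from which it was formed. The proofs of Lemmas 2 and 3 then construct the required factors with one recursive call for each constituent blossom. Hence all steps take polynomial time. ∎

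## 4. Consequences

**Proof of Theorem 1.** Apply Proposition 1 to the gauge of Lemma 1. If $G$ has a triangle factor, the output has at most $n/3$ paths, so all of them are 2-paths. ∎

**Proof of Theorem 2.** Define
$$\alpha(X)=\max_{Y\subseteq X}\ \sum_{K}\lceil |K|/3\rceil,$$
where $K$ ranges over the components of $G[Y]$. This is a gauge, so $\pi(G)\le\alpha(V)$. For $Y=V\setminus S$ the sum equals $(n-|S|+2c_1(G-S)+c_2(G-S))/3$. This proves the first two statements.

Suppose that $G$ is 2-tough and $3\mid n$. If $G-S$ has $c\ge2$ components, then $|S|\ge2c$ by the definition of toughness, so the sum is at most $n/3$. If $G-S$ has at most one component, the sum is at most $\lceil n/3\rceil=n/3$. Hence $\pi(G)=n/3$. ∎

**Corollary 1.** *Given a complete graph on $n=3k$ vertices with edge weights in $\{0,1\}$ whose* MTP *optimum is $n-\Delta$, one can find in polynomial time a solution to* M2PP *of weight at least $2k-2\Delta$.*

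**Proof.** Let $G$ consist of the edges of weight 1. A triple that misses $j$ edges splits into at most $1+j$ cliques, so $\theta(G)\le k+\Delta$. Suppose that Theorem 1 returns $p_i$ paths on $i$ vertices. Then $2p_1+p_2=3(p_1+p_2+p_3)-n\le3\Delta$.

The short paths cover $3m=p_1+2p_2$ vertices, so $m\le2\Delta$ and $2m-p_2\le\Delta$. Divide these vertices into $m$ triples, of which $\min\{m,p_2\}$ contain an edge of $G$. Together with the $k-m$ full paths, this gives weight at least $2k-\max\{m,2m-p_2\}\ge2k-2\Delta$. ∎

## 5. Hardness for 2-connected parts

Fix $h\ge3$. A *system* consists of a simple $h$-regular bipartite graph $H$ with sides $A$ and $B$, a label set $\Omega_v$ for each vertex $v$, and a map $\varphi_e:\Omega_a\to\Omega_b$ for each edge $e=ab$ with $a\in A$. It is *satisfiable* if there are labels $\sigma_v\in\Omega_v$ with $\varphi_{ab}(\sigma_a)=\sigma_b$ for all edges $ab$.

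A *core* of the system is a nonempty graph $S$ of minimum degree at least 3 with the following properties.

- Its nodes are pairs $(v,\sigma)$ with $\sigma\in\Omega_v$. Such a node lies *over* $v$.
- Each of its edges joins a node $(a,\sigma)$ to the node $(b,\varphi_{ab}(\sigma))$, for some edge $ab$ of $H$.
- Its edges over any one edge of $H$ form a matching.

**Proposition 2.** *A randomized polynomial time algorithm maps 3-CNF formulas to systems whose label sets have size bounded in terms of $h$. A satisfiable formula always gives a satisfiable system. An unsatisfiable formula gives, with probability at least $2/3$, a system with no core.*

We first deduce Theorem 3 and then prove the proposition. The proof uses label sets of very different sizes, so that a core must concentrate on one scale. This idea comes from the graphs without 3-regular subgraphs of Pyber, Rödl and Szemerédi [19]. We also borrow the layering of label cover instances from Dinur et al. [8], and the use of random sparsification from reductions such as that of Lee and Manurangsi [16].

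### 5.1. From systems to factors

**Proof of Theorem 3.** Given a system, create an *item* $(e,\tau)$ for each edge $e=ab$ and each $\tau\in\Omega_b$. Create a *bin* $(v,\sigma)$ for each vertex $v$ and each $\sigma\in\Omega_v$. The bin $(a,\sigma)$ accepts the $h$ items $(e,\varphi_e(\sigma))$ with $e\ni a$. The bin $(b,\tau)$ accepts the $h$ items $(e,\tau)$ with $e\ni b$. We make one exception. Fix an edge $e_0=a_0b_0$, choose $\tau_0\in\Omega_{b_0}$, and forbid $(b_0,\tau_0)$ to accept $(e_0,\tau_0)$.

Suppose that $(\sigma_v)$ satisfies the system and $\tau_0=\sigma_{b_0}$. Place the item $(ab,\tau)$ in $(a,\sigma_a)$ if $\tau=\sigma_b$, and in $(b,\tau)$ otherwise. Every bin then has load $0$ or $h$.

Conversely, suppose that all items are placed and all loads are divisible by $r$. For every item $(ab,\tau)$ placed in a bin $(a,\sigma)$, draw an edge from $(a,\sigma)$ to $(b,\tau)$. The degree of $(a,\sigma)$ is its load, and the degree of $(b,\tau)$ is $h$ minus its load. So all nonzero degrees are at least $r\ge3$. The edges over $ab$ form a matching, and the item $(e_0,\tau_0)$ contributes an edge. Deleting the isolated nodes therefore gives a core.

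We now build a graph $G_{\tau_0}$. Each item becomes a vertex, and each bin becomes a clique of size $h(h-1)$. Whenever a bin $Q$ accepts an item $y_0$, add new vertices $y_1,\dots,y_r$ and new cliques $Q_1,\dots,Q_r$ of size $h-1$. Join $Q_i$ completely to $y_{i-1}$ and $y_i$, and join $Q$ completely to $y_r$. Call the items and the vertices $y_i$ *connectors*. They form an independent set, and contracting all the cliques $Q$ and $Q_i$ gives a simple graph of girth greater than $r$.

A placement with loads in $\{0,h\}$ yields a $K_h$-factor as follows. If $y_0$ is placed in $Q$, give $y_{i-1}$ to $Q_i$ for each $i$, and give $y_r$ to $Q$. Otherwise give $y_i$ to $Q_i$ for each $i$. Each $Q_i$ forms a copy of $K_h$ with its connector. A bin, together with its $0$ or $h$ connectors, splits into $h-1$ or $h$ copies of $K_h$.

Now suppose that $G_{\tau_0}$ is partitioned into 2-connected subgraphs on $r$ vertices. Each part meets one of the cliques, since the connectors are independent. Its image in the contracted graph is a tree. If it met two cliques, a connector between them would be a cut vertex. So each part meets exactly one clique.

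Thus every connector is given to an adjacent clique, and the size of each clique plus its number of connectors is divisible by $r$. In particular, $Q_i$ receives exactly one of $y_{i-1},y_i$. It follows that $y_r$ is given to $Q$ exactly when $y_0$ is given to $Q_1$. This defines a placement with all loads divisible by $r$, and hence a core.

Given a distinguishing algorithm, apply Proposition 2 and accept the formula if the algorithm accepts $G_{\tau_0}$ for some $\tau_0$. This puts 3-SAT in coRP, which implies NP = ZPP. ∎

### 5.2. Label cover

A *label cover instance* is a bipartite multigraph with sides $X,Y$, label sets $\Sigma$ for $X$ and $\Sigma'$ for $Y$, and maps $\psi_e:\Sigma\to\Sigma'$. A labeling satisfies $e=xy$ if $\psi_e$ maps the label of $x$ to that of $y$.

We use the following standard consequence of the PCP theorem and parallel repetition [2, 11, 20]. For every $\delta_0>0$, 3-SAT reduces in polynomial time to biregular instances with constant degrees and label sets. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a $\delta_0$ fraction can be satisfied.

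Given lists $\Lambda(x)\subseteq\Sigma$, call an ordered pair of edges $e=xy$, $e'=x'y$ *consistent* if $\psi_e(\Lambda(x))$ meets $\psi_{e'}(\Lambda(x'))$.

**Lemma 6.** *For every $\delta>0$ there are constants $d,\rho$ and a polynomial time reduction from* 3-SAT *to $d$-regular label cover instances with $|\Sigma|,|\Sigma'|\le\rho$, with the following properties. If the formula is satisfiable, all edges can be satisfied. If it is not, then lists of size at most $L$ that are empty outside a set $X'\subseteq X$ give at most $2\delta L^2d^2|X'|$ consistent pairs.*

**Proof.** Start with $\delta_0=\delta^2$. Replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph. The instance becomes regular. Choosing a random copy of each vertex shows that soundness is preserved.

Next we compose with an expander, as in Moshkovitz's fortification [17]. Take a $q$-regular multigraph on $X$ whose nontrivial eigenvalues have absolute value at most $\delta q$. It can be constructed in polynomial time with $q$ depending only on $\delta$ [1, Chapters 21–22]. A new label of $x$ proposes an old label for each of its $q$ expander neighbors. For each expander edge from $x$ to $x'$ and each old edge $x'y$, create a new edge $xy$ that checks the label proposed for $x'$. The new instance is $d$-regular for a constant $d$, and completeness is preserved. Letting each $x'$ adopt a random one of its $q$ proposals shows that soundness is preserved too.

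The new normalized biadjacency matrix has second singular value at most $\delta$. Suppose that the formula is unsatisfiable, and label only two sets $X'\subseteq X$ and $Y'\subseteq Y$, of densities $\xi$ and $\zeta$. By soundness and the expander mixing lemma, the fraction of all edges that are satisfied is at most
$$\min\{\delta^2,\ \xi\zeta+\delta\sqrt{\xi\zeta}\}\le2\delta\sqrt{\xi\zeta}\le\delta(\xi+\zeta).$$
So at most $\delta d(|X'|+|Y'|)$ edges are satisfied.

Given the lists, we may assume that they are nonempty on $X'$. Label each $x\in X'$ randomly from $\Lambda(x)$. Independently, each $y$ picks a random edge $e'=x'y$. If $x'\in X'$, put $y$ in $Y'$ and label it with the image under $\psi_{e'}$ of a fresh random member of $\Lambda(x')$. Then $\mathbb E|Y'|=|X'|$, so the expected number of satisfied edges is at most $2\delta d|X'|$. Each consistent pair contributes at least $1/(dL^2)$ to this expectation. ∎

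### 5.3. The construction

The *skeleton* is the incidence graph of the points and axis-parallel lines of $\{1,\dots,h\}^h$. It is $h$-regular and has no 4-cycle. Number its lines $1,\dots,T$, where $T=h^h$. Set
$$C=9h+3,\qquad \beta=\frac1{50h^2T},\qquad \eta_t=\beta^{T+1-t}\quad(0\le t\le T),\qquad \kappa=\frac{4h}{\eta_0}.$$
Note that $\kappa$ is an integer. Put $m_1=1$. For $t=1,\dots,T$ in turn, define
$$J_t=m_t\kappa^\kappa,\qquad \epsilon_t=\exp\!\Big(-\frac{20CJ_t}{\beta\eta_t}\Big),\qquad L_t=\frac{hJ_t}{\epsilon_t},$$
and choose $\delta_t>0$ with
$$4h^2\delta_tL_t^2J_t/\epsilon_t<\eta_t/2. \tag{4}$$
Let $\Gamma_t$ be the instance that Lemma 6 produces from the formula for $\delta_t$. Denote its data by $X_t,Y_t,\Sigma_t,\Sigma'_t,d_t,\rho_t$, and put $m_{t+1}=J_t\rho_t$. All these numerical constants depend only on $h$, and $\rho_1\cdots\rho_t\le m_{t+1}$.

Let $\mathbf X=X_1\times\dots\times X_T$. Let $\mathbf Y_t$ be the same product with $X_t$ replaced by $Y_t$. The vertices of $H$ come in *fibers* of size $M$, where $M$ is a common multiple of the $d_t$ chosen below. The side $A$ has a fiber $(p,x)$ for each point $p$ and each $x\in\mathbf X$. The side $B$ has a fiber $(t,y)$ for each line $t$ and each $y\in\mathbf Y_t$. We say that these fibers lie over $p$ and $t$, respectively.

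A *channel* is specified by a line $t$, a point $p$ on it, an edge $e=x_ty_t$ of $\Gamma_t$, and values for the other $T-1$ coordinates. It connects the two fibers $(p,x)$ and $(t,y)$ so determined, and it consists of $M/d_t$ edges.

For each skeleton edge $pt$, every fiber over $p$ or $t$ receives exactly $M$ edge ends from the channels of $pt$. Attach them to the $M$ vertices of the fiber by a uniformly random bijection, with all bijections independent. Each vertex of $H$ then has exactly one neighbor over each adjacent skeleton vertex. Hence $H$ is simple and $h$-regular.

A vertex of $A$ has label set $\Sigma_1\times\dots\times\Sigma_T$. A vertex over the line $t$ has label set $\Sigma_1\times\dots\times\Sigma_{t-1}\times\Sigma'_t$. An edge in a channel of $e\in\Gamma_t$ carries the map
$$(\sigma_1,\dots,\sigma_T)\mapsto(\sigma_1,\dots,\sigma_{t-1},\psi_e(\sigma_t)).$$
If the formula is satisfiable, then satisfying labelings of the $\Gamma_t$, applied coordinatewise, satisfy the system.

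For $U\subseteq V(H)$ and $v\in U$, let $w_U(v)=\ln(M/j)$, where $j$ is the number of vertices of $U$ in the fiber of $v$.

**Lemma 7.** *For a suitable polynomially bounded $M$, the following hold together with probability at least $2/3$.*

**(R1)** *Every $U\subseteq V(H)$ satisfies*
$$\sum_{uv\in E(H[U])}\max\{w_U(u),w_U(v)\}\le\frac{21}{20}\sum_{v\in U}w_U(v)+C|U|.$$

**(R2)** *For any two channels that enter a fiber over a line $t$ from different points, at most $2M/d_t^2$ vertices of that fiber are attached to both.*

**Proof.** Let $\Phi$ be the number of fibers and let $d=\max_t d_t$. Choose $M\ge\max\{(10\Phi)^{20},10\Phi h^2d^4\}$.

Each count in (R2) is hypergeometric with mean $M/d_t^2$ and variance at most its mean. There are at most $\Phi h^2d^2$ such counts. By Chebyshev's inequality, (R2) fails with probability at most $\Phi h^2d^4/M\le1/10$.

For vertices $u,v$, let $\lambda_{uv}$ be $9/M^2$ times the number of edges between their fibers. A random bijection takes $j$ prescribed values with probability at most $(M-j)!/M!\le(3/M)^j$. Summing over the channel edges that could realize each pair gives
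$$\Pr[F\subseteq E(H)]\le\prod_{uv\in F}\lambda_{uv}$$
for every set $F$ of pairs.

Fix $U$, write $w=w_U$, and let $\Xi$ be the left side of (R1). Summing over the possible edge sets $F$ of $H[U]$, we get
$$\mathbb E\exp(\Xi)\le\prod_{\{u,v\}\subseteq U}\Big(1+\lambda_{uv}\exp(\max\{w(u),w(v)\})\Big)\le\exp\Big(\sum_{u\in U}\sum_{v\in U}\lambda_{uv}\exp(w(v))\Big).$$
The values $\exp(w(v))$ sum to $M$ in each fiber that meets $U$, and $hM$ edges leave the fiber of $u$. So the inner sum is at most $9h$. By Markov's inequality, $U$ violates (R1) with probability at most $\exp(-\frac{21}{20}\sum_{v\in U}w(v)-3|U|)$.

The sum of these bounds over all nonempty $U$ is
$$\Big(1+\sum_{j=1}^M\binom Mj(j/M)^{21j/20}\exp(-3j)\Big)^{\Phi}-1 .$$
Since $\binom Mj\le(3M/j)^j$, the $j$th term is at most $6^{-j}(j/M)^{1/20}\le j6^{-j}M^{-1/20}$. The whole expression is therefore at most $(1+M^{-1/20})^\Phi-1<1/5$. ∎

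### 5.4. Soundness

**Proof of Proposition 2.** Suppose that the formula is unsatisfiable, that (R1) and (R2) hold, and that $S$ is a core with $N$ nodes. We derive a contradiction.

Let $f(v)$ be the number of nodes over $v\in V(H)$, and call it the *size* of each of these nodes. At most $\min\{f(u),f(v)\}$ edges of $S$ lie over an edge $uv$. Every node has between 3 and $h$ neighbors, and they lie over distinct skeleton vertices.

*Step 1: choosing a scale.* An edge of $S$ *crosses* $s$ if one end has size at most $s$ and the other has size greater than $s$. At most $\sum_v hf(v)/\kappa=hN/\kappa$ edges have ends whose sizes differ by a factor greater than $\kappa$. Each of the remaining edges, of which there are at most $hN$, crosses at most one of the $\kappa$ numbers $m_t\kappa^i$ with $0\le i<\kappa$.

Hence, for each $t$, one of these numbers $s_t$ is crossed by at most $2hN/\kappa=\eta_0N/2$ edges. We have $m_t\le s_t<J_t\le m_{t+1}$.

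Put $s_0=0$ and $s_{T+1}=\infty$. Choose $j\in\{0,\dots,T\}$ such that the set $\mathcal N$ of nodes with size in $(s_j,s_{j+1}]$ has at least $N/(T+1)$ members. At most $\eta_0N$ edges leave $\mathcal N$. A node over a line $i<j$ has size at most $\rho_1\cdots\rho_i\le s_j$, so it is not in $\mathcal N$.

*Step 2: choosing a line.* Let $n_i$ be the number of nodes of $\mathcal N$ over the line $i$. From each node of $\mathcal N$, a path of length at most two in $S$ leads to a node over a line other than $j$. This path either uses an edge leaving $\mathcal N$, or ends in $\mathcal N$ over a line $i>j$. A ball of radius two has at most $h^2+1$ nodes, so
$$\frac N{T+1}\le(h^2+1)\Big(\eta_0N+\sum_{i>j}n_i\Big).$$
Since $\sum_{i=0}^T\eta_i\le2\beta<1/((T+1)(h^2+1))$, some $t>j$ has $n_t\ge\eta_tN$. Fix the least such $t$. All nodes of $\mathcal N$ have size at most $s_{j+1}\le J_t$.

Put $\nu=\beta\eta_tN$. Call an edge of $S$ *bad* if it leaves $\mathcal N$, or if it has an end in $\mathcal N$ over a line $i$ with $j<i<t$. The number of bad edges is at most $h\sum_{i=0}^{t-1}\eta_iN\le2h\nu$.

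*Step 3: a dense subgraph that preserves coordinate $t$.* Let $D$ consist of the line $t$, the line $j$ if $j\ge1$, and their common point if they have one. Call a skeleton vertex outside $D$ a *fringe vertex* if it has a neighbor in $D$. The skeleton is bipartite and has no 4-cycle. Hence each fringe vertex has exactly one neighbor in $D$, and no two fringe vertices are adjacent.

Obtain $S'$ from $S[\mathcal N]$ by deleting the nodes over $D$ and the nodes over lines $i<t$. An edge of $S$ at a node of $S'$ belongs to $S'$, or is bad, or leads to a node over $D$.

Let each edge of $S'$ pay $3/5$ to an end over a fringe vertex and $2/5$ to any other end. It pays at most 1 in total. Each node of $S'$ receives at least $6/5$ minus its number of bad edges. Hence every set $\mathcal U$ of nodes of $S'$ is incident with at least $\frac65|\mathcal U|-2h\nu$ edges of $S'$.

Let $\mathcal U_0$ be a maximal set of nodes of $S'$, possibly empty, that is incident with at most $\frac{11}{10}|\mathcal U_0|$ edges of $S'$. Then $|\mathcal U_0|\le20h\nu$. Put $S''=S'-\mathcal U_0$. By maximality,
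$$\text{every set }\mathcal U\text{ of nodes of }S''\text{ is incident with at least }\tfrac{11}{10}|\mathcal U|\text{ edges of }S''. \tag{5}$$

Every node of $S''$ lies over a point or over a line $i>t$. Its label therefore has a coordinate in $\Sigma_t$, which we call its *color*. Adjacent nodes of $S''$ have the same color.

*Step 4: most nodes have a color that is frequent in their fiber.* Fix a color, and let $S^*$ be the subgraph of $S''$ induced by the nodes of that color. Let $g(v)$ be the number of nodes of $S^*$ over $v$, let $U=\{v:g(v)>0\}$, and put $w=w_U$. Give each node of $S^*$ over $v$ the weight $w(v)/g(v)$. Give each edge of $S^*$ the larger weight of its two ends.

Apply (5) to the nodes of weight greater than $z$ and integrate over $z\ge0$. This shows that the total edge weight is at least $\frac{11}{10}\sum_{v\in U}w(v)$. On the other hand, at most $\min\{g(u),g(v)\}$ edges of $S^*$ lie over $uv$, so their total weight is at most $\max\{w(u),w(v)\}$. Now (R1) gives
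$$\sum_{v\in U}w(v)\le20C|U| .$$

Call a node of $S^*$ over $v$ *light* if $w(v)>\ln(1/\epsilon_t)$, and *heavy* otherwise. Since $g(v)\le J_t$, at most $20CJ_t|U|/\ln(1/\epsilon_t)=\beta\eta_t|U|$ nodes of this color are light. The sizes $|U|$ sum to at most $N$ over all colors. So $S''$ has at most $\nu$ light nodes.

*Step 5: counting the nodes over $t$.* Consider a node of $\mathcal N$ over the line $t$. At least two of its neighbors lie over points outside $D$. These neighbors are heavy unless the node meets a bad edge, or has a neighbor that is light or lies in $\mathcal U_0$. Every node has at most one neighbor over $t$, so there are at most $2h\nu+\nu+20h\nu\le\eta_tN/2$ exceptions. Thus
$$\text{at least }\eta_tN/2\text{ nodes of }\mathcal N\text{ over }t\text{ have two heavy neighbors.} \tag{6}$$

For $x\in\mathbf X$, let $\Lambda(x)$ be the set of colors of heavy nodes over the $h$ fibers $(p,x)$ with $p$ on the line $t$. Each such color occurs on at least $\epsilon_tM$ nodes of $\mathcal N$ over these fibers, and these fibers carry at most $hJ_tM$ nodes of $\mathcal N$. Hence $|\Lambda(x)|\le L_t$, and at most $N/(\epsilon_tM)$ lists are nonempty.

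Once the coordinates other than $t$ are fixed, $\Lambda$ assigns lists to $X_t$. Apply Lemma 6 and sum over all choices of those coordinates. This gives at most $2\delta_tL_t^2d_t^2N/(\epsilon_tM)$ consistent pairs in total.

Let a node counted in (6) lie over $v$. The colors of its two heavy neighbors both project to the last coordinate of its label. So $v$ is attached to two channels from different points whose edges in $\Gamma_t$ form a consistent pair. For each pair there are at most $h^2$ choices of the points and, by (R2), at most $2M/d_t^2$ choices of $v$. At most $J_t$ nodes of $\mathcal N$ lie over $v$. By (4), the number of nodes counted in (6) is therefore at most
$$4h^2\delta_tL_t^2J_tN/\epsilon_t<\eta_tN/2 .$$
This contradicts (6). Together with Lemma 7, this proves the proposition. ∎

## 6. Conclusion

The 2-path and triangle factor problems are both NP-complete, but they behave differently under a promise. A promised triangle factor makes a 2-path factor easy to find. A promised factor of cliques of any fixed size divisible by 3 leaves the triangle problem hard, unless NP = ZPP.

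The case of connected graphs $F$ that have a cut vertex and at least four vertices remains open. In particular, we do not know whether a partition into paths on four vertices can be found in polynomial time in graphs that have a $K_4$-factor.
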